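# The Chain Rule Restores the Curse of Dimensionality in Kernel Exponential Families, Even in Learned Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel exponential family on $\mathbb R^d$ can be fitted jointly, or replaced by a cheaper product of kernel conditional exponential families. We prove that the second option can be exponentially worse, in every dimension $d\ge2$. The target is a typical member of a random Fourier feature family with bandwidth $\sigma$. Joint score matching learns it from $\mathrm{poly}(d,\log(1/\sigma))$ samples, while a product of conditionals needs RKHS norm $\sigma^{-\Omega(d)}$ even to approximate it in KL divergence. The bound holds simultaneously for all directed acyclic graphs, all linear changes of coordinates and all stationary kernels. It extends to nonlinear coordinates and arbitrary bounded kernels learned within a polynomial bit budget. Upper bounds show that the exponent has the right order, and determine to first order the error of the best small-norm product in fixed dimension.

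## 1 Introduction

The chain rule turns density estimation in $d$ dimensions into $d$ conditional problems with a scalar response. This is useful when the conditionals are not much harder to model than the joint density. We ask whether kernel exponential families have this property, at least after a good choice of coordinates and kernels.

Sriperumbudur et al. (2017) fit the kernel exponential family (KEF) by score matching, at cost $O(n^3d^3)$ for $n$ samples. Arbel and Gretton (2018) introduced the kernel conditional exponential family (KCEF) and proved KL rates of up to $n^{-1/2}$ for a well-specified conditional. They proposed fitting one KCEF per coordinate, which lowers the cost to $O(n^3d)$. Their analysis leaves open whether a density that is easy for the KEF is also easy for this product. We show that it need not be. This remains so after the natural remedies: optimizing the order, as Biswal et al. (2026) do for Ising models, rotating or warping the data, and learning the kernel, as in Wenliang et al. (2019).

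Several limitations of autoregressive models are known. Lin et al. (2021) separate left-to-right models from energy-based models under a complexity assumption. Building on Vadhan and Zheng (2012), Arnon et al. (2026) show that the output of a pseudorandom generator has no efficient stateless sequential sampler in any fixed order. Ghio et al. (2024) use statistical physics to predict that sampling spin glasses in a random order fails at a first-order phase transition. These works concern general efficient algorithms. Our bound concerns kernel models, needs no unproved assumption, and allows the coordinates to change as well as their order.

Lower bounds valid for every kernel are known in supervised learning (Ben-David et al., 2002; Kamath et al., 2020). They do not settle our question. Here the inputs to each conditional have a law that depends on the target, the kernel may be selected after seeing the target, and the target must itself be easy for a kernel method.

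Section 2 defines the target and the models. Section 3 gives the guarantee for joint estimation (Theorem 1), the lower bound (Theorem 2) and the complementary upper bounds (Theorem 3). Proofs are in the appendices.

## 2 Joint and Chain Models

### 2.1 A random kernel exponential family

Let $\nu=\mathcal N(0,I_d)$ with $d\ge2$. For a bandwidth $\sigma\in(0,1)$, put
$$\ell=\log(1/\sigma),\qquad N=d\ell .$$
Draw frequencies $a_1,\dots,a_m$ independently from $\mathcal N(0,\sigma^{-2}I_d)$ and set
$$\phi(x)=m^{-1/2}\big(\cos\langle a_s,x\rangle,\ \sin\langle a_s,x\rangle\big)_{s\le m},\qquad K(x,x')=\langle\phi(x),\phi(x')\rangle .$$
This is the random feature approximation of the Gaussian kernel (Rahimi and Recht, 2007), used for the KEF by Strathmann et al. (2015). Independently draw $\theta\sim\gamma=\mathcal N(0,I_{2m})$. The target is
$$p=\frac{L\nu}{Z},\qquad L(x)=e^{\beta\langle\theta,\phi(x)\rangle-\beta^2/2},\qquad Z=\int L\,d\nu,\qquad \beta^2=\frac{4N}{3}.$$
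It belongs to the KEF of $K$, and is a continuous relative of the random energy model (Derrida, 1981).

A parameter $P\ge1$ will measure the freedom to learn coordinates and kernels. Throughout, $N$ exceeds an absolute constant and
$$(N+P)^{100}\le m\le\sigma^{-1/1000}.\tag{1}$$
For instance, one may fix $d$, let $\sigma\to0$ and take $m=\mathrm{polylog}(1/\sigma)$. One may also let $d\to\infty$ with $m$ and $1/\sigma$ polynomial in $d$. The letters $c,C$ denote positive absolute constants.

### 2.2 Chain models

Let $y=F(x)$ be a change of coordinates. Write $\mathcal F_i$ for the $\sigma$-field generated by $y_1,\dots,y_i$, and $\mathbb E_i$ for conditional expectation under $\nu$ given $\mathcal F_i$. A *chain model* is a density
$$r=\nu\prod_{i=1}^d g_i,\qquad g_i=\frac{e^{T_i}}{\mathbb E_{i-1}e^{T_i}},\tag{2}$$
where $T_i\in L^2(\nu)$ is $\mathcal F_i$-measurable and the denominators are finite. We consider two classes. In both, each $T_i$ must lie within $e^{-N}$, in $L^2(\nu)$, of an $\mathcal F_i$-measurable function $U_i$ of the stated form.

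**Stationary chains of norm $B$.** Here $F$ is any invertible linear map, and $U_i(x)=\int e^{\mathrm i\langle\xi,x\rangle}d\mu_i(\xi)$ for a complex measure of total variation at most $B$. We call this total variation the *Fourier norm*. By Bochner's theorem and Cauchy–Schwarz, it is at most the RKHS norm for any continuous stationary kernel bounded by $1$.

**Chains of norm $B$ on an architecture.** A *feature map* is a measurable map into the unit ball of a separable Hilbert space. An *architecture* consists of:

- a $C^1$ diffeomorphism $F$ of $\mathbb R^d$ with $F(0)=0$, such that $F$ and $F^{-1}$ are $\kappa$-Lipschitz;
- an $\mathcal F_i$-measurable feature map $\Psi_i$ for each $i$.

We require $U_i=\langle w_i,\Psi_i\rangle$ with $\|w_i\|\le B$.

A product of KCEFs over a directed acyclic graph is obtained by including a topological order in $F$ and taking $\Psi_i=\Gamma_{y_{\mathrm{pa}(i)}}k_{\mathcal Y}(y_i,\cdot)$. Here the operator-valued kernel $\Gamma$ and the response kernel $k_{\mathcal Y}$ are scaled to be bounded by $1$. A Gaussian base density for $y_i$ can be absorbed into $T_i$ without changing our bounds (Lemma 7).

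## 3 Joint estimation and lower bounds for chains

Let $\hat p$ be the ridge score matching estimator with kernel $K$, base density $\nu$ and regularization $\lambda$.

**Theorem 1.** *With probability at least $1-1/N$ over the target, $|KL(p\|\nu)-2N/3|\le1$ and the following holds. For $\delta\in(0,1)$, $n\ge m^{11}/\delta$ and $0<\lambda\le\sigma^{-2}n^{-1/2}$, with probability at least $1-\delta$ over the sample,*
$$KL(p\|\hat p)\le\frac{m^{13}}{\delta n}.$$

The joint estimator thus gains about $2N/3$ nats over the base density. The next theorem bounds the gain of a chain.

**Theorem 2.** *Fix a collection of at most $e^P$ architectures. It may depend on the frequencies but not on $\theta$. With probability at least $1-1/N$ over the target, for every $B\ge1$,*
$$KL(p\|r)\ \ge\ \Big(\frac{2d}{3}-1\Big)\log\frac1\sigma-C\log B-Cd\log(\kappa m)\tag{3}$$
*holds for*

1. *every stationary chain $r$ of norm $B$, with $\kappa=1$;*
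2. *every chain $r$ of norm $B$ on any architecture in the collection.*

The chain may be chosen with full knowledge of $p$, so the bound applies to every training method. Part 1 places no restriction on the linear map or the bandwidths. Part 2 covers, for example, a bi-Lipschitz normalizing flow followed by deep kernels, when their weights and the graph occupy $P$ bits. The vectors $w_i$ do not count towards this budget.

Suppose $\sigma\le(\kappa m)^{-C}$ for a large enough $C$. The first term of (3) is at least $N/6$, so an error below $N/12$ requires $B\ge\sigma^{-cd}$. By comparison, the joint natural parameter $\beta\theta$ has norm at most $m$. When $m$ and $1/\sigma$ are polynomial in $d$, the required norm is $d^{\Omega(d)}$.

For the estimator of Arbel and Gretton, the norm bound becomes a sample size bound.

**Corollary 1.** *Fit a product $\hat r$ of KCEFs to $n$ samples in coordinates $y=Wx$, where $W$ is invertible with unit rows. Use Gaussian kernels and a centered Gaussian base density of variance at least $1$. The matrix $W$, the graph, the bandwidths and the regularization may depend on the data. Assume that each factor has $\lambda\min(b,1)^2\ge n^{-10}$, where $b$ is its response bandwidth. Then, with probability at least $1-2/N$ over the target and the sample,*
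$$KL(p\|\hat r)\ge\Big(\frac{2d}{3}-1\Big)\log\frac1\sigma-C\log n-Cd\log m .$$

This is consistent with their rates, which are asymptotic and concern a fixed, well-specified conditional. It shows that the product has no comparable guarantee with constants polynomial in $d$, $\ell$ and the norm of the joint parameter.

**Theorem 3.** *With probability at least $1-1/N$ over the target:*

1. *some stationary chain of norm $m$ has $KL(p\|r)\le(2d/3-1)\ell+C\sqrt{N\log m}$;*
2. *on one deterministic architecture, some chain of norm $\sigma^{-d/2}m^{Cd}$ has $KL(p\|r)\le2$.*

The norm needed for an accurate chain is therefore $\sigma^{-\Theta(d)}$. Moreover, fix $d$ and let $\sigma\to0$ with $m\le B\le\sigma^{-o(1)}$. The infimum over all stationary chains of norm $B$ then satisfies
$$\inf_rKL(p\|r)=\Big(\frac{2d}{3}-1+o(1)\Big)\log\frac1\sigma .$$
This value is attained by fitting the last conditional and leaving all the others equal to the base density.

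The proof of Theorem 2 starts from convex duality, in the spirit of Vadhan and Zheng (2012). A conditional model gains little if some conditional density close to the base has almost the same feature means as the truth. The base itself is not accurate enough for this purpose, since errors are multiplied by $B$. We split $L$ by degree in $\theta$, as in the low-degree method (Kunisky et al., 2019). Once enough coordinates are integrated out, the low-degree terms decay geometrically, and division of power series produces the required conditional density. The high-degree part has small correlation with any fixed feature map. This last estimate must survive a union bound over architectures. We obtain it by iterating a gradient inequality, as in Adamczak and Wolff (2015), on a convex set of parameters that does not depend on the feature map.

# Appendices

## A Preliminaries

### A.1 Notation

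The symbol $\mathbb E$ integrates over independent $X,X'\sim\nu$, and $\mathbb E_\theta$ integrates over $\theta\sim\gamma$. The norm $\|\cdot\|_2$ is that of $L^2(\nu)$. Tensors carry the Hilbert–Schmidt norm. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly under (1). Set
$$\varepsilon=m^{-2/5},\qquad\rho=m^{-1/10},\qquad\tau=m^{1/20},\qquad\Lambda=(\kappa m)^{6d}.$$
By (1),
$$\tau\ge(N+P)^5,\qquad\sqrt{\tau\beta^2\varepsilon}\le\rho/200,\qquad(\sigma m)^d\le e^{-0.999N}.$$
We also use $\nu(|x|>m)\le e^{-m}$, and the fact that a ball of radius $t$ has $\nu$-measure at most $t^d$.

Let $\bar L=\min(L,e^{0.9N})$. For fixed $x$, the variable $\log L(x)$ has law $\mathcal N(\beta^2/2,\beta^2)$ under the probability measure $L(x)\gamma$. The Gaussian tail bound gives
$$\mathbb E_\theta[L(x)-\bar L(x)]\le e^{-N/50}.\tag{4}$$

### A.2 Gaussian inequalities

We use three published results.

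**(G1)** A polynomial $u$ of degree $j$ satisfies $\|u\|_{L^\tau(\gamma)}\le\tau^{j/2}\|u\|_{L^2(\gamma)}$ (hypercontractivity; Janson, 1997).

**(G2)** A smooth Hilbert-valued $G$ with $\mathbb E_\theta G=0$ satisfies $\mathbb E_\theta\|G\|\le\frac\pi2\mathbb E_\theta\|\nabla G\|$ (Pisier, 1986).

**(G3)** Let $\gamma_{\mathcal K}$ be $\gamma$ conditioned on a convex set $\mathcal K$ of positive measure. A locally Lipschitz $u$ satisfies
$$\Big\|u-\int u\,d\gamma_{\mathcal K}\Big\|_{L^\tau(\gamma_{\mathcal K})}\le\sqrt\tau\,\|\nabla u\|_{L^\tau(\gamma_{\mathcal K})}.$$
Indeed, $\gamma_{\mathcal K}$ satisfies the log-Sobolev inequality with the Gaussian constant (Bobkov and Ledoux, 2000), which implies this moment bound (Aida and Stroock, 1994).

### A.3 Hermite expansion and size

Write $L=\sum_{j\ge0}L^{(j)}$, where $L^{(j)}=\beta^j\mathrm{He}_j(\langle\theta,\phi\rangle)/j!$. Then
$$\mathbb E_\theta[L^{(j)}(x)L^{(j)}(x')]=\beta^{2j}K(x,x')^j/j!\,.\tag{5}$$
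Call an integer $k\ge1$ *admissible* if $m^k\le e^{N/100}$. Given such a $k$, put $H=\sum_{j\ge k}L^{(j)}$.

A family of functions $(V_\theta)_{|\theta|\le2\sqrt m}$ has *size at most $b$* if $V_\theta=\langle w_\theta,\Phi\rangle$ with $\|w_\theta\|\le b$, for one feature map $\Phi$ independent of $\theta$. Size has four properties:

- it bounds the supremum norm;
- it is subadditive, by taking weighted direct sums;
- it is submultiplicative, by taking tensor products;
- it does not increase under $\mathbb E_i$, by replacing $\Phi$ with $\mathbb E_i\Phi$.

The Fourier norm has the same properties when $F$ is linear. In that case $\mathcal F_i$ is generated by an orthogonal projection $\Pi$, and $\mathbb E_ie^{\mathrm i\langle\xi,x\rangle}=e^{-|\xi-\Pi\xi|^2/2}e^{\mathrm i\langle\Pi\xi,x\rangle}$.

The function $\langle\theta,\phi\rangle$ has size and Fourier norm at most $2\sqrt m$. The coefficient of $t^j$ in $e^{2\sqrt m\,t+t^2/2}$ is at most $e^2(2\sqrt m)^j$. The Hermite generating function therefore shows that
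$$L^{(j)}\text{ has size and Fourier norm at most }m^j.\tag{6}$$

## B Theorems

The proofs use the lemmas of Appendix C. We work throughout on the events of Lemmas 1 and 2, whose failure probability is $o(1/N)$.

### B.1 Joint estimation

*Proof of Theorem 1.* The value of $KL(p\|\nu)$ is given by Lemma 2. Put
$$w_0=\beta\theta,\qquad\Sigma_x=D\phi(x)D\phi(x)^\top,\qquad\xi_x=\Delta\phi(x)-D\phi(x)x .$$
The estimator has parameter $\hat w=-(\hat\Sigma+\lambda I)^{-1}\hat\xi$, where $\hat\Sigma$ and $\hat\xi$ are sample means. Integration by parts shows that $\zeta=\hat\Sigma w_0+\hat\xi$ has mean zero.

For $v\in\mathbb R^{2m}$, we have $\partial_l\langle v,\phi\rangle=\langle v^{(l)},\phi\rangle$ with $\sum_l|v^{(l)}|^2\ge|v|^2\min_s|a_s|^2$. Lemmas 1 and 2 then give
$$\mathbb E_p\Sigma_X\succeq\sigma^{-2}m^{-3}I/20 .$$
Also $\|\Sigma_x\|\le m^2\sigma^{-2}$, $|\xi_x|\le m^2\sigma^{-2}+m|x|/\sigma$ and $|w_0|\le m$. By Chebyshev's inequality, with probability at least $1-\delta$,
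$$\hat\Sigma\succeq\sigma^{-2}m^{-3}I/40,\qquad|\zeta|\le Cm^3\sigma^{-2}(\delta n)^{-1/2}.$$
Since $\hat w-w_0=-(\hat\Sigma+\lambda I)^{-1}(\zeta+\lambda w_0)$, we obtain $|\hat w-w_0|\le Cm^6(\delta n)^{-1/2}$. Finally, let $g=\langle\hat w-w_0,\phi\rangle$. Hoeffding's lemma and $|\phi|=1$ give
$$KL(p\|\hat p)=\log\mathbb E_pe^{g-\mathbb E_pg}\le|\hat w-w_0|^2/2.\qquad\blacksquare$$

### B.2 Lower bound for chains

*Proof of Theorem 2.* For a stationary chain, Gram–Schmidt replaces $F$ by an orthogonal map with the same $\sigma$-fields. We may thus take $\kappa=1$ in that case. Set
$$h=\Big\lceil\frac{11\log B}{\log m}\Big\rceil+11,\qquad k=30h,\qquad u=\Big\lceil\frac{k\log m+\log\Lambda}{\ell}\Big\rceil .$$
Then
$$k\log m+\log\Lambda\le C\log B+Cd\log(\kappa m).\tag{7}$$
If $k$ is not admissible or $u>d$, the right side of (3) is negative for a large enough $C$. We may therefore exclude these cases. Our choices also give
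$$B\le m^h,\qquad B(2\rho)^h\le1/m,\qquad B(2m)^h\,m\rho^k\le1/m.\tag{8}$$

We have $KL(p\|r)=KL(p\|\nu)-\sum_i\mathbb E_p\log g_i$. Each summand lies in $[-\infty,\infty)$, because $\log g_i\le T_i-\mathbb E_{i-1}T_i$. We bound the last $u$ summands together, and the others one at a time.

**Step 1: the last $u$ coordinates.** The function $\log L$ changes by at most $1$ over a distance $\sigma/m^2$. Lemma 3 therefore gives
$$\mathbb E_{d-u}L(x)\ge e^{-1-|x|^2}\Lambda^{-1}\sigma^uL(x).$$
Conditionally on $\mathcal F_{d-u}$, the densities of $r$ and $p$ relative to $\nu$ are $\prod_{i>d-u}g_i$ and $L/\mathbb E_{d-u}L$. Since KL divergence is nonnegative,
$$\sum_{i>d-u}\mathbb E_p\log g_i\le\mathbb E_p\log\frac{L}{\mathbb E_{d-u}L}\le u\ell+\log\Lambda+1+4d\log m.\tag{9}$$

**Step 2: a comparison density.** Fix $i\le d-u$, so that $\Lambda\sigma^{d-i}\le m^{-k}$. Write
$$M_j=\mathbb E_iL^{(j)},\quad M'_j=\mathbb E_{i-1}L^{(j)},\quad M=\sum_{j<k}M_j,\quad M'=\sum_{j<k}M'_j .$$
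Let $A\in\mathcal F_i$ be the set where $\max(|M_j|,|M'_j|)>\rho^j$ for some $1\le j<k$. By Lemma 4 for architectures and Lemma 6 for stationary chains, we may assume that $\nu(A)\le4e^{-\tau}$. Define
$$R_0=1,\qquad R_j=M_j-\sum_{l=1}^jM'_lR_{j-l},\qquad R=\sum_{j<h}R_j .$$
Induction on $j$ gives three facts for $1\le j<h$:

- $\mathbb E_{i-1}R_j=0$;
- $|R_j|\le(2\rho)^j$ outside $A$;
- $R_j$ has size at most $(2m)^j$, by (6).

Thus $\mathbb E_{i-1}R=1$ and $R$ has size at most $(2m)^h$. For linear $F$, the same bound holds for its Fourier norm.

The recursion cancels all terms of total index below $h$ in $M-M'R$. Outside $A$, it follows that
$$|R-1|\le\tfrac12,\qquad|M-M'R|\le\sum_{t\ge h}\rho^t\Big(1+\sum_{j\le t}2^j\Big)\le6(2\rho)^h.\tag{10}$$
Let $\bar R$ equal $R$ outside $A$ and $1$ on $A$, and put $\hat R=\bar R/\mathbb E_{i-1}\bar R$. Then $0<\hat R\le3$ and $\mathbb E_{i-1}\hat R=1$. Since $|\hat R-\bar R|\le3\,\mathbb E_{i-1}|R-\bar R|$,
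$$\|R-\hat R\|_2\le4\|R-\bar R\|_2\le16(2m)^he^{-\tau/2}.\tag{11}$$

**Step 3: duality.** Jensen's inequality under the conditional density $\hat R$ gives
$$\log\mathbb E_{i-1}e^{T_i}\ge\mathbb E_{i-1}[\hat RT_i]-\log3 .$$
With $L'=\mathbb E_{i-1}L$, this yields
$$Z\,\mathbb E_p\log g_i\le Z\log3+\mathbb E[(L-L'\hat R)T_i].$$
Replacing $T_i$ by $U_i$ changes the last term by at most $4\|L\|_2e^{-N}=o(1)$. Next, $\mathbb E_iL=M+\mathbb E_iH$ and $L'=M'+\mathbb E_{i-1}H$, so
$$\mathbb E[(L-L'\hat R)U_i]=\mathbb E[L'(R-\hat R)U_i]+\mathbb E[(M-M'R)U_i]+\mathbb E\big[H\,(U_i-\mathbb E_{i-1}(RU_i))\big].$$

The first term is at most $e^{CN-\tau/2}=o(1)$, by (11). The second term receives at most $6/m$ from outside $A$, by (8) and (10). It receives at most $e^{CN-\tau}$ from $A$, by (6).

For the third term, first consider an architecture, and let $\Phi_R$ be the feature map representing $R$. Apply Lemma 5 to $\Psi_i$ and to $\mathbb E_{i-1}[\Phi_R\otimes\Psi_i]$. Neither map depends on $\theta$ or $w_i$. The third term is then at most $2B(2m)^hm\rho^k\le2/m$.

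For a stationary chain, $U_i-\mathbb E_{i-1}(RU_i)$ has Fourier norm at most $2B(2m)^h$. Lemma 6 bounds the third term by $4/m$.

Since $Z\ge1/2$, we conclude that $\mathbb E_p\log g_i\le2$ for every $i\le d-u$.

**Step 4: conclusion.** We have $u\ell\le\ell+k\log m+\log\Lambda$. Combining Step 3 with (7) and (9) gives
$$\sum_i\mathbb E_p\log g_i\le\ell+C\log B+Cd\log(\kappa m).$$
Together with $KL(p\|\nu)\ge2N/3-1$, this proves (3).

The events taken from Lemmas 4 and 5 depend only on the architecture, $i$ and $k$. There are at most $CdNe^P$ of them. On the common set $\mathcal K$ of Lemma 5, each fails with probability at most $e^{-\tau}$. Including $\gamma(\mathcal K^c)$ and Lemmas 1, 2 and 6, the total failure probability is below $1/N$. $\blacksquare$

### B.3 The conditional score matching estimator

*Proof of Corollary 1.* Each fitted parameter equals $-(\hat C+\lambda I)^{-1}\hat\xi$ with $\hat C\succeq0$ (Arbel and Gretton, 2018, Theorem 4). Here $\hat\xi$ is the sample mean of
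$$\Gamma_{y_{\mathrm{pa}(i)}}\big[\partial^2k_{\mathcal Y}(y_i,\cdot)+(\log q_0)'(y_i)\,\partial k_{\mathcal Y}(y_i,\cdot)\big],$$
where $q_0$ is the base density. This vector has norm at most $\sqrt3\,b^{-2}+|x|/b$. By Lemma 2 and Markov's inequality, the sample mean of $|X|$ is at most $m$ with probability at least $1-1/N$. On that event every fitted parameter has RKHS norm, hence Fourier norm, at most $3mn^{10}$. Apply Lemma 7 and part 1 of Theorem 2. $\blacksquare$

### B.4 Upper bounds for chains

*Proof of Theorem 3.* In both parts, $F$ is the identity.

**Part 1.** Take $T_i=0$ for $i<d$ and $T_d=\beta\langle\theta,\phi\rangle$. Put $V=\mathbb E_{d-1}L$. For $0<t\le1$, Jensen's inequality gives
$$KL(p\|r)=\mathbb E_p\log(V/Z)\le t^{-1}\log\big(4\,\mathbb E[LV^t]\big).$$
Split the integral defining $V(x)$ as $V_1+V_2$, where $V_1$ comes from $|x'_d-x_d|\le\sigma m$.

Since $\mathbb E_\theta[L(x)L(x')]=e^{\beta^2K(x,x')}$, Lemma 1 gives $\mathbb E_\theta\mathbb E[LV_2]\le3$. As $L$ is a probability density for $\gamma\otimes\nu$, Jensen's inequality gives $\mathbb E_\theta\mathbb E[LV_2^t]\le3$.

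By the Schur test, the operator $L\mapsto V_1$ has norm at most $\sigma m$ on $L^{1+t}(\gamma\otimes\nu)$. Hölder's inequality yields
$$\mathbb E_\theta\mathbb E[LV_1^t]\le(\sigma m)^t\,\mathbb E_\theta\mathbb EL^{1+t}=(\sigma m)^te^{2Nt(1+t)/3}.$$
The right side is at least $1$. Use $V^t\le V_1^t+V_2^t$ and Markov's inequality. With probability at least $1-1/m$,
$$KL(p\|r)\le\tfrac23N-\ell+\log m+tN+t^{-1}\log(16m).$$
Now take $t=\sqrt{(\log m)/N}$.

**Part 2.** Partition $\mathbb R$ into two rays and intervals of length $\sigma/m^3$ covering $[-m,m]$. Let $L^\circ$ be the $\nu$-average of $L$ over the resulting product cells. Let $\Psi_i$ be the indicator vector of the cell containing $x_{\le i}$.

The function $T_i=\log\mathbb E_iL^\circ$ is constant on these cells and bounded by $m$. Its norm is thus at most $m(3m^4/\sigma)^{d/2}$. The resulting chain is $L^\circ\nu/Z$. We have $|\log(L/L^\circ)|\le1$ on $[-m,m]^d$, and $|\log(L/L^\circ)|\le2m$ elsewhere. The complement of the cube has $p$-measure at most $2\|L\|_2e^{-m/2}$. Hence $KL(p\|r)\le2$. $\blacksquare$

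## C Auxiliary results

**Lemma 1 (Frequencies).** *With probability at least $1-2/m$, we have $1/m\le\sigma|a_s|\le m$ for all $s$, and*
$$|K(x,x')|\le\varepsilon\quad\text{whenever}\quad\sigma m\le|x-x'|\le2m .$$

*Proof.* The bounds on $|a_s|$ fail with probability at most $m(m^{-d}+e^{-m})$. When they hold, $K$ is an $(m/\sigma)$-Lipschitz function of $z=x-x'$. The annulus $\sigma m\le|z|\le2m$ has an $\varepsilon\sigma/(2m)$-net with at most $e^{2N}$ points. At each point, $K$ is an average of $m$ independent variables in $[-1,1]$, with mean in $[0,e^{-m^2/2}]$. By Hoeffding's inequality, $|K|>\varepsilon/2$ has probability at most $2e^{-m^{1/5}/32}$. A union bound completes the proof. $\blacksquare$

**Lemma 2 (A typical target).** *With probability at least $1-m^{-1/4}$:*

1. *$|\theta|\le2\sqrt m$, $|\log L|\le m$, and $\log L$ is $(m^2/\sigma)$-Lipschitz;*
2. *$Z\ge1/2$, $|KL(p\|\nu)-2N/3|\le1$, and $\mathrm{Cov}_p(\phi)\succeq I/(20m)$;*
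3. *$\|L\|_2\le e^{0.7N}$ and $\mathbb E_p|X|^2\le4d\log m$.*

*Proof.* Let $\theta_s\in\mathbb R^2$ be the coefficients of frequency $a_s$, and put $t_s=\beta|\theta_s|/\sqrt m$. By the inequalities of Chebyshev and Markov, except with probability $12\beta^4/\sqrt m$,
$$\Big|\sum_st_s^2-2\beta^2\Big|\le m^{-1/4},\qquad\sum_st_s^4\le m^{-1/2}.$$
With Lemma 1, this gives part 1.

For part 2, write $L(x)=\mathsf L(\alpha(x))$, where $\alpha(x)=(\langle a_s,x\rangle)_s$ takes values in the torus $\mathbb T^m$. Under the Haar probability measure tilted by $\mathsf L$, the coordinates are independent von Mises variables with concentrations $t_s\le1$. Their log-normalizers are $\log I_0(t_s)=t_s^2/4+O(t_s^4)$. Consequently:

- $\int\mathsf L\,d\alpha=1+o(1)$;
- the tilted mean of $\log\mathsf L$ is $\sum_s(t_s^2/2+O(t_s^4))-\beta^2/2=\beta^2/2+o(1)$;
- the tilted covariance of $(\cos\alpha_s,\sin\alpha_s)_s$ is at least $e^{-2}I/2$.

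To transfer these facts to $p$, it suffices to show that $|\Delta_z|\le m^{-3}$ for all $z\in\mathbb Z^m$ with $\|z\|_1\le2$, where
$$\Delta_z=\mathbb E\big[\mathsf L(\alpha(X))e^{\mathrm i\langle z,\alpha(X)\rangle}\big]-\int\mathsf L(\alpha)e^{\mathrm i\langle z,\alpha\rangle}d\alpha .$$
Define $\bar\Delta_z$ in the same way from $\bar{\mathsf L}=\min(\mathsf L,e^{0.9N})$. By (4), $\mathbb E_\theta|\Delta_z-\bar\Delta_z|\le2e^{-N/50}$. The quantity
$$\mathbb E_\theta[\bar{\mathsf L}(\alpha)\bar{\mathsf L}(\alpha')]\,e^{\mathrm i\langle z,\alpha-\alpha'\rangle}$$
is a function $G_z$ of $\alpha-\alpha'$, bounded by $e^{0.9N}$. Translation invariance of Haar measure gives
$$\mathbb E_\theta|\bar\Delta_z|^2=\mathbb E\,G_z(\alpha(X-X'))-\int G_z\,d\alpha .$$

Now average over the frequencies. If $|x-x'|\ge\sigma m$, the coordinates of $\alpha(x-x')$ are independent Gaussians of variance at least $m^2$. Modulo $2\pi$, their joint law is within $e^{-m}$ of Haar measure in total variation. The average is therefore at most $2e^{0.9N}((\sigma m)^d+e^{-m})$. Thus $|\Delta_z|$ has mean at most $3e^{-N/50}\le3m^{-40}$. Markov's inequality and a union bound over $O(m^2)$ vectors prove part 2.

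For part 3, note that $\mathbb E_\theta\|L\|_2^2=e^{4N/3}$ and $\mathbb E_\theta\mathbb E[Le^{|X|^2/4}]=2^{d/2}$. Each quantity exceeds $m$ times its mean with probability at most $1/m$. Jensen's inequality then gives $\mathbb E_p|X|^2\le4\log(2m2^{d/2})\le4d\log m$. $\blacksquare$

**Lemma 3 (Fibers).** *Let $F$ be as in an architecture. Let $\nu_x^i$ be the conditional law of $X$ given $F(X)_{\le i}=F(x)_{\le i}$, where $i<d$. Then*
$$\nu^i_x(|x'-x|\le\sigma m)\le\Lambda\sigma^{d-i}\quad\text{if }|x|\le m,$$
$$\nu^i_x(|x'-x|\le\sigma/m^2)\ge\Lambda^{-1}e^{-|x|^2}\sigma^{d-i}\quad\text{for all }x .$$

*Proof.* Put $u=d-i$ and parametrize the fiber by $x(v)=F^{-1}(F(x)_{\le i},v)$, for $v\in\mathbb R^u$. This map distorts distances by a factor of at most $\kappa$. The conditional density of $v$ is proportional to $e^{-|x(v)|^2/2}J(v)$, with $\kappa^{-d}\le J\le\kappa^d$.

If $|x|\le m$ and $|x(v)-x|\le1/m$, the Gaussian factor is within a factor $e^{3/2}$ of its value at $x$. Comparing balls of radii $\kappa\sigma m$ and $1/(\kappa m)$ in $\mathbb R^u$ bounds the first probability by $e^3\kappa^{2d}(\kappa^2m^2\sigma)^u\le\Lambda\sigma^u$.

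For the second bound, $|x(v)|\ge|v|/\kappa$, so the normalizing integral is at most $\kappa^d(\sqrt{2\pi}\kappa)^u$. The event contains a ball in $\mathbb R^u$ of radius $\sigma/(\kappa m^2)$. This ball has volume at least $(\sigma/(\kappa m^2\sqrt d))^u$, and the integrand on it is at least $\kappa^{-d}e^{-|x|^2-1}$. Dividing proves the claim. $\blacksquare$

In Lemmas 4–6 the frequencies are fixed and satisfy Lemma 1. Probabilities refer to $\theta$.

**Lemma 4 (Low degrees).** *Fix $F$, an admissible $k$, and $i$ with $\Lambda\sigma^{d-i}\le m^{-k}$. With probability at least $1-e^{-\tau}$,*
$$\nu\big(|\mathbb E_iL^{(j)}|>\rho^j/2\text{ for some }1\le j<k\big)\le e^{-\tau}.$$

*Proof.* Outside a set of $x$ of measure at most $2m^ke^{-m}$, we have $2\nu^i_x(|x'|>m)\le m^{-k}$. Fix such an $x$. By (5) and Lemmas 1 and 3,
$$\mathbb E_\theta\big(\mathbb E_iL^{(j)}(x)\big)^2\le\beta^{2j}\iint|K|^j\,d\nu_x^i\,d\nu_x^i\le\beta^{2j}(\varepsilon^j+2m^{-k})\le3(\beta^2\varepsilon)^j .$$
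By (G1), the $L^\tau(\gamma)$ norm is at most $\rho^j/100$. The value $\rho^j/2$ is thus exceeded with probability at most $50^{-\tau}$. The set in the statement has expected measure at most $k50^{-\tau}+2m^ke^{-m}\le e^{-2\tau}$. Apply Markov's inequality. $\blacksquare$

**Lemma 5 (High degrees).** *There is a set $\mathcal K$ with $\gamma(\mathcal K^c)\le3/\sqrt m$ such that, for every fixed feature map $\Phi$ and admissible $k$,*
$$\gamma\big(\theta\in\mathcal K:\ \|\mathbb E[H\Phi]\|>m\rho^k\big)\le e^{-\tau}.$$

*Proof.* Let $S=\{(x,x'):|K(x,x')|>\varepsilon\}$. By Lemma 1, $\nu^{\otimes2}(S)\le e^{-0.99N}$. Put $Q(\theta)=\mathbb E[L(X)L(X')\mathbf 1_S]$. Then
$$Q\le\mathbb E[\bar L(X)\bar L(X')\mathbf 1_S]+2Z\,\mathbb E[L-\bar L].$$
Using (4), $\mathbb E_\theta Z=1$ and Cauchy–Schwarz,
$$\mathbb E_\theta\sqrt Q\le e^{-0.045N}+\sqrt2\,e^{-N/100}\le2e^{-N/100}.$$
Define
$$\mathcal K=\{\theta:\ Z\le\sqrt m,\ \sqrt Q\le\sqrt m\,e^{-N/100}\}.$$
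Markov's inequality gives $\gamma(\mathcal K^c)\le3/\sqrt m$. Both $Z$ and $Q$ are mixtures of exponentials of affine functions of $\theta$, so $\mathcal K$ is convex.

Let $G(\theta)=\mathbb E[H\Phi]$. Since $L-H$ has degree below $k$ in $\theta$, we have $\nabla^kG=\beta^k\mathbb E[L\,\phi^{\otimes k}\otimes\Phi]$. Hence
$$\|\nabla^kG\|^2\le\beta^{2k}\,\mathbb E\big[L(X)L(X')|K(X,X')|^k\big]\le\beta^{2k}(\varepsilon^kZ^2+Q).$$
Put $D=(\beta^2\varepsilon)^{k/2}$. Admissibility gives $e^{-N/100}\le\varepsilon^{k/2}$. Therefore
$$\mathbb E_\theta\|\nabla^kG\|\le3D,\qquad\sup_{\mathcal K}\|\nabla^kG\|\le2\sqrt m\,D .$$
For $j<k$, the derivative $\nabla^jG$ has mean zero, because $G$ has no Hermite component of degree below $k$. Iterating (G2) gives $\mathbb E_\theta\|\nabla^jG\|\le3\cdot2^{k-j}D$.

Let $n_j$ be the $L^\tau(\gamma_{\mathcal K})$ norm of $\|\nabla^jG\|$. The gradient of this function has norm at most $\|\nabla^{j+1}G\|$. By (G3),
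$$n_j\le6\cdot2^{k-j}D+\sqrt\tau\,n_{j+1},\qquad n_k\le2\sqrt m\,D .$$
Downward induction gives $n_0\le2\sqrt m\,(2+\sqrt\tau)^kD\le\sqrt m\,\rho^k$. By Markov's inequality, the probability in the statement is at most $m^{-\tau/2}\le e^{-\tau}$. $\blacksquare$

**Lemma 6 (All linear coordinates).** *On the event of Lemma 2 and on $\mathcal K$, the following hold for all admissible $k$, outside a set of probability $e^{-\tau/2}$:*

1. *$|\mathbb E[He^{\mathrm i\langle\xi,X\rangle}]|\le2m\rho^k$ for every $\xi\in\mathbb R^d$;*
2. *for every orthogonal $F$ and every $i$ with $m^{6d}\sigma^{d-i}\le m^{-k}$,*
$$\nu\big(|\mathbb E_iL^{(j)}|>\rho^j\text{ for some }1\le j<k\big)\le2e^{-\tau}.$$

*Proof.* Note that $\rho^k\ge2e^{-N}$ and $\nabla_xL^{(j)}=L^{(j-1)}\nabla_x\log L$. By (6) and Lemma 2, $\|H\|_2\le e^N$ and $\|\nabla_xH\|_2\le e^{2N}$.

The transform in part 1 is therefore $e^N$-Lipschitz in $\xi$. Integration by parts bounds it by $2e^{2N}/|\xi|$. It suffices to apply Lemma 5 to $\Phi=(\cos\langle\xi,x\rangle,\sin\langle\xi,x\rangle)$, for $\xi$ in an $e^{-2N}$-net of the ball of radius $2e^{3N}$. The net has at most $e^{6dN}$ points.

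For part 2, let $\Pi$ be the projection generating $\mathcal F_i$, so that
$$\mathbb E_iL^{(j)}(x)=\mathbb E\,L^{(j)}\big(\Pi x+(I-\Pi)X'\big).$$
For $|x|\le m$, this is Lipschitz in $\Pi$ for the operator norm, with constant at most $2m^{k+3}/\sigma\le e^N$. Apply Lemma 4 on an $e^{-2N}$-net of the rank-$i$ projections, with at most $e^{3d^2N}$ points. Passing from the net to any $\Pi$ changes the values by at most $e^{-N}\le\rho^j/2$, except on $\{|x|>m\}$.

Since $\tau\ge N^5$ and $d\le N$, the union bounds cost at most $e^{-\tau/2}$. $\blacksquare$

**Lemma 7 (Gaussian base densities).** *Suppose that, in coordinates $y=F(x)$, the $i$th conditional is proportional to $q_0(y_i)e^{U_i}$. Here $q_0=\mathcal N(0,v)$ with $v\ge1$, and $U_i$ has norm at most $B$.*

1. *If $F$ is linear with unit rows, the product is a stationary chain of norm $B+9N$.*
2. *On an architecture, the product is a chain of norm $B+100\kappa^5N$, after adding to each $\Psi_i$ one feature determined by $F$ and $v$.*

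*Proof.* The product has the form (2) with $T_i=U_i+b_i$, where, up to an irrelevant constant,
$$b_i=-\frac{y_i^2}{2v}-\log\nu_F(y_i\mid y_{<i})$$
and $\nu_F$ is the density of $F(X)$.

In case 1, we may take $b_i=z_i^2/2-y_i^2/(2v)$, where $z_i$ is the $i$th Gram–Schmidt coordinate. Both $y_i$ and $z_i$ are standard normal. Replace $t^2$ by its periodic extension from $[-3\sqrt N,3\sqrt N]$. This function has Fourier norm $9N$, and the $L^2$ error is at most $e^{-N}$.

In case 2,
$$\kappa^{-d}e^{-\kappa^2|y|^2/2}\le(2\pi)^{d/2}\nu_F(y)\le\kappa^de^{-|y|^2/(2\kappa^2)}.$$
Integrating these bounds gives $|b_i|\le2\kappa^4|x|^2+6\kappa d$. Truncate $b_i$ at $100\kappa^5N$ and use the rescaled result as the additional feature. The discarded part is supported on $\{|x|^2\ge47\kappa N\}$ and has $L^2(\nu)$ norm at most $e^{-N}$. $\blacksquare$

## D Cases not covered by the lower bound

Some limit on $P$ is necessary in part 2 of Theorem 2. The features $\Psi_i=m^{-1}\log\mathbb E_iL$ represent $p$ exactly with norm $m$, but they depend on the whole parameter $\theta$.

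Our bounds concern KL divergence and chains of controlled norm. They do not cover total variation, or arbitrarily large coefficients. The constants are not optimized and are too large to give predictions at practical sample sizes.

Finally, the target oscillates at scale $\sigma$, and Theorem 1 makes no claim about sampling from it. Whether a comparable separation holds in all linear coordinates for log-concave targets remains open.
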